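# The de Almeida–Thouless line is the threshold for geometric convergence of coordinate descent in Gaussian SCAD regression at large $a$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares with the smoothly clipped absolute deviation (SCAD) penalty, with parameters $(\lambda,a)$, for an overcomplete Gaussian basis and independent Gaussian data in the proportional limit. Sakata and Xu conjectured that coordinate descent (CD) has the same convergence condition as approximate message passing, namely the de Almeida–Thouless (AT) condition. We prove a precise form of this conjecture for every aspect ratio $\alpha\in(0,1)$ and every $a\ge a_0(\alpha)$. On the stable side of the AT line, with high probability, the objective has exactly one stationary point in a ball of radius of order $a\lambda\sqrt N$. This point is the global minimizer, and CD converges to it from every start in the ball, at a geometric rate independent of the dimension $N$. On the unstable side, provided $a\lambda\ge C_0(\alpha)$, such uniform geometric convergence fails with high probability, and the expected number of strict local minima is exponentially large. The radius of the ball is of optimal order.

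## 1. Introduction

The SCAD penalty of Fan and Li [1] removes the shrinkage that $\ell_1$ regularization imposes on large coefficients, at the price of a nonconvex objective. In practice this objective is minimized by coordinate descent [2], which can only be expected to find a stationary point. It is therefore important to know when the output is the global minimizer, and when it is independent of the initial condition.

### 1.1. The coordinate descent conjecture

Sakata and Xu [3] analysed SCAD regression on Gaussian data by the replica method. They found a replica symmetric (RS) phase, separated from a phase with replica symmetry breaking (RSB) by the AT condition [4]. They also identified this condition with the local stability of approximate message passing (AMP).

In their experiments, runs of CD from many random starts agreed in roughly the RS region. They conjectured that CD and AMP have the same convergence condition, and interpreted the boundary as the onset of exponentially many local minima.

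The AT condition concerns infinitesimal perturbations of one point, whereas the conjecture concerns the landscape at macroscopic distances. Moreover, for large $a$ the support size on the AT line is close to the number of observations, so restricted convexity is not available.

### 1.2. Overview of earlier results

Loh and Wainwright [5] control all stationary points under restricted strong convexity, in a much sparser regime. In the proportional regime, Vilucchio et al. [6] prove that AMP attains the RS value of the minimum, under a replicon condition and further regularity assumptions; see also [7]. Celentano [8] proves local convexity of a TAP free energy near AMP iterates. These proportional results do not exclude other stationary points, and so do not control CD.

Counting stationary points goes back to Bray and Moore [9]. Their disappearance at a stability threshold is known for spherical models and elastic manifolds [10, 11], and Kac–Rice formulas for smooth empirical risks are developed in [12]. The closest work is that of Huang and Sellke [13], who exclude spurious *approximate* critical points of spherical spin glasses and deduce convergence of Langevin dynamics. We follow their overall strategy. Our objective is neither smooth nor a Gaussian process, and we treat approximate stationary points by a direct volume comparison.

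### 1.3. Main contributions

- We bound the probability that approximate stationary points exist by an explicit complexity function of five variables (Section 4).
- For $a\ge a_0(\alpha)$, we show that this function is negative away from the RS solution, on the relevant range, all the way to the AT line (Section 5).
- In that region we obtain a unique stationary point in a large ball, a dimension-free error bound, and geometric convergence of CD (Section 6.1).
- Beyond the line, for $a\ge a_0(\alpha)$ and $a\lambda\ge C_0(\alpha)$, we show that uniform geometric convergence fails and that the expected number of local minima is exponential (Sections 6.2 and 6.3).

The threshold is exact at each fixed $a\ge a_0(\alpha)$. We do not treat smaller $a$, and $a_0$ is not explicit.

## 2. Problem settings

Let $A\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/M)$ entries, let $y\sim\mathcal N(0,I_M)$ be independent of $A$, and let $M/N\to\alpha\in(0,1)$. Other variances of $y$ follow by rescaling. We write w.h.p. for "with probability tending to one". The energy is
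$$\mathcal E(x)=\tfrac12\|y-Ax\|^2+\sum_iJ(x_i),\qquad J'(x)=\min\{\lambda,\kappa(a\lambda-x)_+\}\quad(x>0),$$
where $\kappa=1/(a-1)$, $J$ is even and $J(0)=0$. The function $J(x)+\kappa x^2/2$ is convex, and $\partial J(0)=[-\lambda,\lambda]$. We call the ranges
$$x=0,\qquad 0<|x|\le\lambda,\qquad \lambda<|x|\le a\lambda,\qquad |x|>a\lambda$$
pieces 0, I, II and III.

For $\theta>\kappa$, let $\eta_\theta(R)=\arg\min_x\{\theta(x-R)^2/2+J(x)\}$. Put $\tau=\lambda/\theta$ and $k=\theta/(\theta-\kappa)$. The function $\eta_\theta$ is odd and continuous, with slopes $0,1,k,1$ on the four pieces, which meet at $|R|=\tau,\ \tau+\lambda,\ a\lambda$.

One sweep of CD, in the form used in [2, 3], performs
$$x_j\leftarrow\eta_1\big(x_j+A_j^{\mathsf T}(y-Ax)\big),\qquad j=1,\dots,N.$$
We write $x^{(n)}$ for the vector after $n$ sweeps.

With $R\sim\mathcal N(0,T)$, the RS equations and the AT condition are
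$$T=1+\alpha^{-1}\mathbb E\,\eta_\theta(R)^2,\qquad \theta=1-\alpha^{-1}\mathbb E\,\eta_\theta'(R),\tag{1}$$
$$\mathbb E\,\eta_\theta'(R)^2<\alpha.\tag{2}$$
In the notation of [3], $\theta=\hat Q$ and $T=Q+\sigma_y^2$.

For a standard normal $Z$, define $t>0$ by $\mathbb P(|Z|>t)=\alpha$, and put $\mu_n=\mathbb E[(Z-t)^n\mid Z>t]$. Integration by parts gives
$$\varsigma:=t\mu_1=1-\mu_2,\qquad t\mu_2=2\mu_1-\mu_3.\tag{3}$$
Set $T_*=1/\varsigma$ and $\tau_*=t\sqrt{T_*}$.

**Lemma 1 (the AT line).** *For all sufficiently large $a$ there is $\lambda_{\rm AT}(a)$, with $\sqrt a\,\lambda_{\rm AT}(a)\to\tau_*$, such that the following holds. For $\lambda>\lambda_{\rm AT}(a)$, some solution of (1) satisfies (2). For $\lambda<\lambda_{\rm AT}(a)$, no solution satisfies $\mathbb E\eta_\theta'^2\le\alpha$.*

Let $\mathbb B=\{x:\|x\|\le c_0a\lambda\sqrt N\}$. For $c\in(0,1)$, let $\mathcal G(c)$ be the event that there is a point $\hat x$ such that, for every $x^{(0)}\in\mathbb B$, we have $x^{(n)}\to\hat x$ and
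$$\mathcal E(x^{(n)})-\mathcal E(\hat x)\le c^{-1}(1-c)^n\big(\mathcal E(x^{(0)})-\mathcal E(\hat x)\big)\quad\text{for all }n.$$

**Theorem.** *For each $\alpha\in(0,1)$ there are $a_0,c_0,C_0>0$ such that the following holds for every $a\ge a_0$.*

*(a) If $\lambda>\lambda_{\rm AT}(a)$, there is $c=c(\alpha,\lambda,a)>0$ such that w.h.p. $\mathcal E$ has a unique global minimizer $\hat x$, this point lies in $\mathbb B$,*
$$\operatorname{dist}(0,\partial\mathcal E(x))\ge c\,\|x-\hat x\|\quad\text{for all }x\in\mathbb B,\tag{4}$$
*and $\mathcal G(c)$ holds with limit $\hat x$.*

*(b) If $C_0/a\le\lambda<\lambda_{\rm AT}(a)$, then $\mathbb P(\mathcal G(c))\to0$ for every $c$. Moreover, the number $\mathcal N$ of strict local minima in $\mathbb B$ satisfies $\liminf N^{-1}\log\mathbb E\mathcal N>0$.*

In (a) the start may depend on the data. Since $a\lambda$ is at least of order $\sqrt a$ there, $\mathbb B$ w.h.p. contains a Gaussian random start of any fixed variance once $a$ is large. Appendix B shows that (a) becomes false if $c_0$ is replaced by a large constant.

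Below, constants $C,C_1,c_1,c_2$ depend only on $\alpha$. Primed constants may depend on other fixed parameters, but never on $N$.

## 3. A priori bounds and the phase diagram

### 3.1. Approximate stationary points

We parametrize the graph of $\partial J$ by $u\in\mathbb R$. Put $x(u)=\operatorname{sgn}(u)(|u|-\lambda)_+$, and put $s(u)=u$ for $|u|\le\lambda$ and $s(u)=J'(x(u))$ otherwise. Values of $u$ where two pieces meet are called *corners*. Stationary points are the zeros of the piecewise affine normal map (compare [14])
$$\Phi(u)=s(u)-A^{\mathsf T}r,\qquad r=y-Ax(u).$$
A point is *$\varepsilon$-stationary* if $\|\Phi(u)\|\le\varepsilon\sqrt N$.

The *pattern* of $u$ records the piece of each coordinate. Let $n_{\rm I},n_{\rm II},n_{\rm III}$ count the coordinates in each piece. The *type* of $u$ is $\omega=(\theta,T,p,m,g)$, where, with $D=\|r\|^2/M$,
$$T=1+\frac{\|x\|^2}M,\quad \theta=\sqrt{\frac DT},\quad p=\frac{\langle x,s\rangle}{M\theta},\quad m=1-\frac{n_{\rm I}+n_{\rm III}}M,\quad g=\frac{n_{\rm II}}M .$$

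There is $\delta_0(\alpha)>0$ such that the following event $\mathcal A$ holds w.h.p.

- We have $\|y\|\le2\sqrt M$, $\|A\|\le C$ and $\max_j\|A_j\|^2\le3/2$. The upper triangular part $U$ of $A^{\mathsf T}A$, diagonal included, has $\|U\|\le C$.
- For all $|S|\le\delta_0N$ and all $v,w$, we have $\|A_Sv\|\ge\|v\|/2$, $\|A_{S^c}^{\mathsf T}w\|\ge\|w\|/C$ and $\operatorname{dist}(y,\operatorname{range}A_S)\ge\sqrt M/2$.

The second item follows from Gaussian concentration and a union bound. To bound $U$, note that for unit vectors $v,w$, the Hanson–Wright inequality bounds the tail of $\sum_{i<j}v_iw_j\langle A_i,A_j\rangle$ at level $z\ge1$ by $2e^{-Mz/C}$. A net argument completes the bound.

On $\mathcal A$,
$$\|x\|\le C(\|Ax\|+\|x_{S^c}\|)\quad\text{whenever }|S|\le\delta_0N.\tag{5}$$
Let $\mathbb B_1$ be the ball of radius $c_1a\lambda\sqrt N$, where $c_1^2=\delta_0/8$, and put $\bar\lambda=\min(1,\lambda)$.

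**Lemma 2.** *On $\mathcal A$, for small $\varepsilon=\varepsilon(\alpha,\lambda,a)$, every $\varepsilon$-stationary point with $x\in\mathbb B_1$ has its type in the compact set*
$$\mathcal K=\{C_1^{-1}\le\bar\lambda/\theta\le C_1,\ \ 1\le T\le C_1,\ \ 0\le p\le C_1,\ \ m\le1,\ \ g\ge0,\ \ 1-m+g\le2/\alpha\}.$$

*Proof.* We have $\|A^{\mathsf T}r\|\le2\lambda\sqrt N$ and
$$\langle x,s\rangle+\|r\|^2=\langle y,r\rangle+\langle x,\Phi\rangle\le2\sqrt M\|r\|+\bar\lambda N.$$
Since $x_is_i\ge0$, it follows that $\|r\|\le C\bar\lambda\sqrt N$ and $\langle x,s\rangle\le C\bar\lambda N$.

At most $\delta_0N/2$ coordinates have $|x_i|>a\lambda/2$. The others satisfy $x_is_i\ge\lambda|x_i|/2$, so their $\ell_1$ norm is at most $CN$. Hence all but the largest $\lfloor\delta_0N\rfloor$ coordinates are bounded by $C$, and (5) gives $T\le C$.

If $\|x\|_0\le\delta_0N$, then $\|r\|\ge\sqrt M/2$. Otherwise at least $\delta_0N/2$ coordinates have $|s_i|\ge\lambda/2$, so $\|r\|\ge\lambda\sqrt N/C$. The bounds on $\theta$ and $p$ follow. ∎

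### 3.2. Location of the AT line

For a solution of (1), put $m=1-\mathbb P({\rm I}\cup{\rm III})/\alpha$ and $g=\mathbb P({\rm II})/\alpha$. Define
$$q(z)=z^2-(m-g+\kappa)z+\kappa m .$$
The second equation of (1) reads $\theta=m-gk$, which is $q(\theta)=0$. Consequently
$$(2)\iff gk^2<m\iff\theta>\sqrt{\kappa m},\tag{6}$$
and likewise for the non-strict inequalities.

We use the unknowns $(\tau,T)$ and the parameters $\lambda$ and $b=\kappa/\lambda$. Then $k=1/(1-b\tau)$ and $a\lambda=\lambda+1/b$. The Gaussian integrals are $C^1$ up to $\lambda=b=0$, because every term involving $1/b$ carries a Gaussian tail factor.

At $\lambda=b=0$, the function $\eta$ is soft thresholding, and (1) reduces to $\tau/\sqrt T=t$ and $1/T=\varsigma$. This solution $(\tau_*,T_*)$ is unique. It is nondegenerate because the system is triangular in $(\tau/\sqrt T,T)$.

Enlarge $C_1$ so that it lies inside the rectangle $[C_1^{-1},C_1]\times[1,C_1]$. By the implicit function theorem, for $\lambda\le\lambda_0$ and $b\le b_0$ the rectangle contains exactly one solution $(\tau^\circ,T^\circ)$, which is $C^1$ in $(\lambda,b)$. Moreover, on the rectangle,
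$$|(\tau,T)-(\tau^\circ,T^\circ)|\le C\times(\text{error in (1)}).\tag{7}$$
A superscript $\circ$ will always refer to this solution.

*Proof of Lemma 1.* Consider any solution with $\mathbb E\eta'^2\le\alpha$, and let $\lambda\to0$ with $a$ arbitrary. Then $\mathbb P(|R|>\tau)\le\alpha$, so $\tau\ge t\sqrt T$ and $\theta\le\lambda/t$.

Subtracting the second equation of (1) from $\mathbb E\eta'^2/\alpha\le1$ gives $gk(k-1)\le\theta$. Hence $\mathbb P(|R|>\tau)\ge\alpha(1-2\theta)$, and $\tau/\sqrt T\to t$.

Piece II starts at $\tau(1+\theta)$ and has length $\tau/(k-1)$, so $g\ge C^{-1}\min\{1,1/(k-1)\}$. This forces $k-1\le C\theta$, and therefore $b\le C\lambda$. The first equation of (1) now gives $T\to T_*$. After decreasing $\lambda_0$, every such solution with $\lambda\le\lambda_0$ thus has $b\le b_0$ and equals $(\tau^\circ,T^\circ)$.

For fixed $a$, the derivative of $\log(\theta^\circ/\sqrt{\kappa m^\circ})$ with respect to $\log\lambda$ is $1+O(\lambda+b)>0$. For large $a$, this function is negative at $\lambda=\kappa/b_0$ and positive at $\lambda_0$. We define $\lambda_{\rm AT}$ as its zero, so that $\lambda_{\rm AT}\sim\tau_*\sqrt\kappa$.

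By (6), it only remains to find a stable solution for $\lambda>\lambda_0$. This is done at the end of Section 6.1 and is not used before then. ∎

## 4. Complexity of approximate stationary points

### 4.1. The complexity function

For a pattern, let $K$ be the support, $K_2$ the set of coordinates in piece II, and $\Pi$ the projection onto $K_2$. The Hessian on the support is $H=A_K^{\mathsf T}A_K-\kappa\Pi$. Define
$$F(z)=g\log|z-\kappa|-m\log|z|+\operatorname{Re}z-1 .$$
It is the real part of a locally holomorphic function with derivative $q(z)/(z(z-\kappa))$. The following lemma is proved in Appendix A.

**Lemma 3.** *For $\epsilon>0$ there are continuous functions $\chi_\epsilon$, $\vartheta_\epsilon=1/(1+\chi_\epsilon)$ and $\Lambda_\epsilon$ of $(m,g)$ that approximate, respectively,*
$$\tfrac1M\operatorname{tr}(H+i\epsilon)^{-1},\qquad \tfrac1M\operatorname{tr}\big(I-A_K(H+i\epsilon)^{-1}A_K^{\mathsf T}\big),\qquad \tfrac1M\log|\det(H+i\epsilon)|.$$
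*The errors tend to zero in probability, uniformly over patterns. Let $\Lambda=\lim_{\epsilon\downarrow0}\Lambda_\epsilon$.*

*(a) For $\theta>\kappa$, we have $\Lambda-F(\theta)\le(1-m+g)\log\frac{\theta+\kappa}{\theta-\kappa}$.*

*(b) If $m>\kappa$, every limit point $\vartheta$ of $\vartheta_\epsilon$ satisfies $\vartheta\notin\{0,\kappa\}$, $q(\vartheta)=0$, $g|\vartheta|^2\le m|\vartheta-\kappa|^2$ and $\Lambda=F(\vartheta)$.*

For a type with $\theta>\kappa$, put
$$\psi(R)=\big(\eta_\theta^2,\ \eta_\theta\cdot(R-\eta_\theta),\ 1_{{\rm I}\cup{\rm III}},\ 1_{\rm II}\big),\qquad \mathsf v=\alpha\,(T-1,\ p,\ 1-m,\ g).$$
With $R\sim\mathcal N(0,T)$, let $\mathcal C=\sup_{\beta\in\mathbb R^4}\{\langle\beta,\mathsf v\rangle-\log\mathbb Ee^{\langle\beta,\psi(R)\rangle}\}$. The *complexity* is
$$\Sigma=\Psi-\mathcal I,\qquad \Psi=\Lambda-F(\theta),\qquad \mathcal I=\frac{\mathcal C}\alpha+\frac{(p+\theta T-1)^2}{2T}.\tag{8}$$
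Since $\mathbb E[R\eta]=T\,\mathbb E\eta'$, we have $\mathcal I=0$ exactly at the types of solutions of (1).

Call a type *convex* if $q(z)<0$ for some $z>\kappa T$. Call a point *$(c,\pi_0)$-convex* if
$$\|Av\|^2-\kappa\|v_{K_2\cup S}\|^2\ge c\|v\|^2\quad\text{whenever }|S|\le\pi_0N\text{ and }\operatorname{supp}v\subset K\cup S .$$

**Proposition 4.** *Fix $\lambda>0$ and $a>2$, and let $\omega$ be a type with $\theta>\kappa$.*

*(i) Given $\pi_1>0$ and a compact set of types, there are $\varrho,\varepsilon>0$ such that w.h.p. every $\varepsilon$-stationary point with type in that set has at most $\pi_1N$ coordinates within $\varrho$ of a corner.*

*(ii) If $\Sigma(\omega)<0$, there are $\varepsilon>0$ and a neighbourhood of $\omega$ that w.h.p. contains the type of no $\varepsilon$-stationary point.*

*(iii) If $\Sigma(\omega)=0$ and $\omega$ is convex, there are $\varepsilon,c,\pi_0>0$ and a neighbourhood of $\omega$ such that w.h.p. every $\varepsilon$-stationary point with type in it is $(c,\pi_0)$-convex.*

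### 4.2. Proof of Proposition 4

**Step 1: the density.** Fix $u$ and put $\Xi=I-xx^{\mathsf T}/(MT)$. Then $\Xi\succeq I/T$, $\det\Xi=1/T$ and $\Xi^{-1}=I+xx^{\mathsf T}/M$. We have $r\sim\mathcal N(0,TI)$. Given $r$,
$$A=-rx^{\mathsf T}/(MT)+\tilde A\,\Xi^{1/2},\tag{9}$$
with $\tilde A$ an independent copy of the unconditioned matrix. So $A^{\mathsf T}r\sim\mathcal N(-\theta^2x,D\,\Xi)$ given $r$.

Put $R=x+s/\theta$, so that $x=\eta_\theta(R)$. Expanding the quadratic form gives
$$D^{-1}(s+\theta^2x)^{\mathsf T}\Xi^{-1}(s+\theta^2x)=\frac{\|R\|^2+M(p+\theta T-1)^2}T-M(1-\theta)^2 .$$
Also $du=\theta^{N-|K|}k^{|K_2|}\,dR$ at fixed $\theta$. The joint density $\mathsf p_u$ of $(D,\Phi(u))$ therefore satisfies
$$\mathsf p_u(D,0)\,dD\,du=c_M\sqrt T\,\exp\Big\{-MF(\theta)-M\frac{(p+\theta T-1)^2}{2T}\Big\}\prod_i\varphi_T(R_i)\,dR\,\frac{d\theta}\theta.\tag{10}$$
Here $\varphi_T$ is the $\mathcal N(0,T)$ density, and $c_M=2(M/2e)^{M/2}/\Gamma(M/2)\asymp\sqrt M$.

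Near $\omega$ we have $\|R\|^2\le C'N$, so $T$ may be frozen in $\varphi_T$ at an arbitrarily small exponential cost. Apply Chernoff's bound to $\sum_i\psi(R_i)$. For any $L<\mathcal I(\omega)$ and any sufficiently small neighbourhood $\mathcal U$ of $\omega$, this gives
$$\int_{\mathcal U}\mathsf p_u(D,0)\,dD\,du\le e^{-M(F(\theta)+L)}\quad\text{for large }N,\tag{11}$$
with $F(\theta)$ evaluated at $\omega$. Replacing $0$ by a vector of norm at most $2\delta\sqrt N$ multiplies $\mathsf p_u$ by at most $e^{C'\delta N}$.

**Step 2: corners.** Let $V_\delta$ be the volume of a ball of radius $\delta\sqrt N$. Suppose that $u^0$ violates (i), with $\varepsilon\le\delta$ and $\delta$ small compared with $\varrho\sqrt{\pi_1}$.

On $\mathcal A$, the map $\Phi$ is $C$-Lipschitz. So on a ball of volume $C^{-N}V_\delta$ around $u^0$, we have $\|\Phi\|\le2\delta\sqrt N$, $D$ is bounded below, and at least $\pi_1N/2$ coordinates lie within $2\varrho$ of a corner.

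The points of norm at most $C'\sqrt N$ with the last property have volume at most $C'^N\varrho^{\pi_1N/2}$. Each has the first two properties with probability at most $C'^NV_\delta$. By Markov's inequality, a violation on $\mathcal A$ has probability at most $C'^N\varrho^{\pi_1N/2}$. Taking $\varrho$ small proves (i).

**Step 3: volume comparison.** Fix a small $\epsilon>0$. Choose $\mathcal U$ so that (11) holds and $\Lambda_\epsilon$ varies on it by less than $\epsilon$. Let $u^0$ be $\varepsilon$-stationary, with type in a smaller neighbourhood, and satisfying (i). The Jacobian of $\Phi$ for its pattern is
$$\mathcal J=\begin{pmatrix}H&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\A_{K^c}^{\mathsf T}A_K&I\end{pmatrix}.$$
Define $\mathcal J_\epsilon$ by replacing $H$ with $(H^2+\epsilon^2)^{1/2}$. Then $\|\mathcal J\mathcal J_\epsilon^{-1}\|\le1$ and $\|\mathcal J_\epsilon^{-1}\|\le C/\epsilon$. By Lemma 3, $\det\mathcal J_\epsilon\le e^{M(\Lambda_\epsilon+2\epsilon)}$ w.h.p.

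Let $\zeta$ be uniform in the ball of radius $\delta\sqrt N$, and put $v=\mathcal J_\epsilon^{-1}\zeta$. Then $\mathbb E_\zeta v_i^4\le C(\delta/\epsilon)^4$ for each $i$. Only coordinates that cross a corner contribute to the linearization error, so
$$\mathbb E_\zeta\|\Phi(u^0+v)-\Phi(u^0)-\mathcal Jv\|^2\le CN\delta^2\Big(\frac{\pi_1}{\epsilon^2}+\frac{\delta^2}{\epsilon^4\varrho^2}\Big).$$

Choose $\pi_1$ small, then $\varrho$ from (i), then $\delta$ small, and finally $\varepsilon$ small. For at least half of the vectors $\zeta$, the point $u=u^0+v$ then satisfies $\|\Phi(u)\|\le(1+\epsilon)\delta\sqrt N$. Its pattern differs from that of $u^0$ in at most $2\pi_1N$ coordinates, and its type lies in $\mathcal U$. Hence
$$\mathcal S=\{u:\ \text{type in }\mathcal U,\ \|\Phi(u)\|\le(1+\epsilon)\delta\sqrt N\}$$
has volume at least $\frac12V_\delta e^{-M(\Lambda_\epsilon+2\epsilon)}$.

On the other hand, Step 1 gives
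$$\mathbb E\operatorname{vol}\mathcal S\le(1+\epsilon)^NV_\delta\,e^{C'\delta N-M(F(\theta)+L)}.$$
Markov's inequality proves (ii), on taking $\epsilon$ small and $L$ close to $\mathcal I(\omega)$ (large, if $\mathcal I(\omega)=\infty$).

**Step 4: convexity.** Condition on $r$ and $\Phi(u)$. By (9), $\|Av\|\ge\|A'\Xi^{1/2}v\|$, where $A'$ has $M-1$ rows of fresh $\mathcal N(0,1/M)$ entries.

Fix $|S|\le2\pi_0N$ and work in $\mathbb R^{K\cup S}$, which $\Xi$ preserves. Put $Y=\kappa\,\Xi^{-1/2}\Pi_{K_2\cup S}\,\Xi^{-1/2}$. Take $z>\kappa T\ge\|Y\|$ with $q(z)<0$.

Let $\xi$ be standard Gaussian. Gordon's min–max inequality [15] gives
$$\mathbb E\min_{\|w\|=1}\big(\|A'w\|-\sqrt{w^{\mathsf T}Yw}\big)\ge1-o(1)-\mathbb E\max_{\|w\|=1}\Big(\frac{\langle\xi,w\rangle}{\sqrt M}+\sqrt{w^{\mathsf T}Yw}\Big).$$
By Cauchy–Schwarz, the maximum is at most $\{z(1+\xi^{\mathsf T}(z-Y)^{-1}\xi/M)\}^{1/2}$. The matrix $Y$ differs from $\kappa\Pi_{K_2\cup S}$ by rank at most two. So, up to errors that vanish with $\pi_0$ and the diameter of $\mathcal U$, the expected maximum is asymptotically at most
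$$\Big(z+1-m+\frac{gz}{z-\kappa}\Big)^{1/2}=\Big(1+\frac{q(z)}{z-\kappa}\Big)^{1/2}<1.$$

Now use Gaussian concentration and a union bound over $S$. For small $c$ and $\pi_0$, the point $u$ fails to be $(c,2\pi_0)$-convex with conditional probability at most $e^{-c'N}$, where $c'$ does not depend on $\epsilon$.

Take $2\pi_1\le\pi_0$. If $u^0$ is not $(c,\pi_0)$-convex, then the points constructed in Step 3 are not $(c,2\pi_0)$-convex. Restricting $\mathcal S$ to such points gains the factor $e^{-c'N}$ in its expected volume. This proves (iii). ∎

## 5. The de Almeida–Thouless condition and the sign of the complexity

**Proposition 5.** *Let $a$ be sufficiently large and $\lambda>\lambda_{\rm AT}(a)$. Every $\omega\in\mathcal K$ with $\Sigma(\omega)\ge0$ is the type of a solution of (1) satisfying (2). Such a type is convex and has $\Sigma=0$.*

### 5.1. The determinant term

Let $m>\kappa$, and put $\theta_c=\sqrt{\kappa m}$ and $g_c=(\sqrt m-\sqrt\kappa)^2$. Then
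$$q(z)=(z-\theta_c)^2-(g_c-g)z.\tag{12}$$
The roots satisfy $z_1z_2=\kappa m$ and $(z_1-\kappa)(z_2-\kappa)=\kappa g$. The inequality in Lemma 3(b) therefore selects a root that maximizes $|1-\kappa/z|$.

For $g\le g_c$, the roots satisfy $\kappa\le z_1\le\theta_c\le z_2$, and $\vartheta=z_2$. If $\theta\ge z_1$, then $\Psi=F(z_2)-F(\theta)\le0$. Otherwise $\Psi\le\int_\theta^{z_1}F'$, and in this integral $q(z)\le(z-\theta_c)^2$.

For $g>g_c$, the roots are conjugate or both negative, and $\vartheta$ is a root nearest to $\kappa$. Since $q(\vartheta)=0$, away from double roots we have
$$\partial_g\Lambda=\log|\vartheta-\kappa|\le\log\sqrt{\kappa g}.$$
Also $\sqrt{\kappa g_c}=\theta_c-\kappa$. Integrating from $g_c$ and writing $h=(g-g_c)_+$, we obtain in both cases
$$\Psi\le\frac{(\theta_c-\theta)_+^3}{3\theta(\theta-\kappa)}+h\log\frac{\theta_c-\kappa}{\theta-\kappa}+\frac{h^2}{4g_c}.\tag{13}$$

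At the type of a solution satisfying (2), equation (6) gives $\theta=z_2>\theta_c$. Hence $\Sigma=0$, and $q(z)<0$ for $z$ slightly below $\theta$. On $\mathcal K$ we have $\theta>\kappa T$ for large $a$, so the type is convex. This proves the last assertion of the proposition.

### 5.2. Reduction to small $\lambda$

Suppose that the first assertion fails along a sequence with $a\to\infty$. Since $\lambda>\lambda_{\rm AT}$, we have $\kappa\le C\bar\lambda^2$. Lemma 3(a) gives
$$d^2:=\mathcal I\le\Psi\le C\kappa/\bar\lambda\to0.\tag{14}$$

Put $f=\mathsf v-\mathbb E\psi$. The components of $\psi$ are bounded by $1+R^2$, so its log-moment generating function has a uniform Taylor expansion at zero. Testing the supremum that defines $\mathcal C$ with vectors of size $O(d)$ gives $f=O(d)$ and, for each fixed $\beta$,
$$\langle\beta,f\rangle^2\le2\,\mathcal C\operatorname{Var}\langle\beta,\psi\rangle+o(d^2).\tag{15}$$
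Also $p+\theta T-1=O(d)$. Thus (1) holds up to $O(d)$, and $m-g=\theta+o(1)$.

Suppose that $\lambda$ stays bounded below along a subsequence. Then so does $\theta$, and eventually $g<g_c$ and $\theta>\theta_c$. Equation (13) gives $\Psi\le0$, so $\mathcal I=0$, and (2) holds by (6). This is a contradiction.

We may therefore assume $\lambda,b\to0$. We may also assume $d>0$, since $d=0$ gives the stable solution $(\tau^\circ,T^\circ)$.

### 5.3. The second-order comparison

By (7), $(\tau,T)=(\tau^\circ,T^\circ)+O(d)$. The variance of $\psi_3$ and the gradient of $\mathbb E\psi_3$ in $(\tau,T)$ both tend to zero. So (15) gives $m=m^\circ+o(d)$. Define the $O(d)$ quantities
$$w=\log\frac\tau{\tau^\circ},\quad \gamma=g-g^\circ,\quad X=\frac{p+\theta T-1}T,\quad e=\frac{f_1}{\alpha T},\quad j=\frac{f_2/T-f_4}\alpha .$$

The definition of $f$ gives two exact identities:
$$1-\frac1T=\frac{\mathbb E\eta^2}{\alpha T}+e,\qquad X=\Big(\frac{\mathbb E\eta'}\alpha+\theta-1\Big)+e+\frac{f_2}{\alpha T}.$$
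We linearize them around $(\tau^\circ,T^\circ)$. Let $t_1$ be the change in $\tau/\sqrt T$. Up to $o(d)$, the two sides of the first identity change by $2\varsigma w-2\mu_1t_1$ and $e-2\mu_1t_1$. In the second identity, the bracket vanishes at $(\tau^\circ,T^\circ)$ and has the same limiting gradient as $\mathbb E\psi_4/\alpha=g-f_4/\alpha$. Therefore
$$e=2\varsigma w+o(d),\qquad X=\gamma+2\varsigma w+j+o(d).\tag{16}$$

The variable $\psi_2/T-\psi_4$ converges to $t(|Z|-t)_+-1_{|Z|>t}$. By (3), its limiting variance is $\alpha V$, where
$$V=t^2\mu_2-2t\mu_1+1-\alpha(1-t\mu_1)^2=1-t\mu_3-\alpha\mu_2^2 .$$
So (15) yields
$$\mathcal I\ge\frac{j^2}{2V}+\frac{X^2}{2\varsigma}+o(d^2).\tag{17}$$

We next bound $\Psi$. Equation (12) gives $g^\circ\le g_c(m^\circ)$, and the AT condition gives $\theta^\circ>\theta_c(m^\circ)$. Hence
$$0\le h\le\gamma_++o(d),\qquad \log\frac{\theta_c-\kappa}{\theta-\kappa}\le w+o(d).$$
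The first term of (13) is $O(\lambda d^3)$, and $g_c\to1$. Since $hw+h^2/4$ is convex in $h$, the inequality $\mathcal I\le\Psi$ becomes
$$d^2=\mathcal I\le(\gamma w+\gamma^2/4)_++o(d^2).\tag{18}$$
In particular $\gamma w+\gamma^2/4>0$, and $|\gamma|\ge d/C$.

Substitute (16) and (17) into (18), and minimize over $X$ and $j$:
$$o(d^2)\ge\frac{j^2}{2V}+\frac{X^2-\gamma X+\gamma^2+\gamma j}{2\varsigma}-\frac{\gamma^2}4\ge\frac{\gamma^2}{8\varsigma^2}\big[\varsigma(3-2\varsigma)-V\big].$$
Because $\varsigma=1-\mu_2$, the last bracket equals
$$t\mu_3-(1-\alpha)\mu_2^2+\mu_2(1-\mu_2).$$
It is positive, since $0<\mu_2<1$, $\mu_3\ge\mu_2^{3/2}\ge\mu_2^2$ and $1-\alpha=\mathbb P(|Z|\le t)<t$. This contradicts $|\gamma|\ge d/C$ and proves Proposition 5. ∎

## 6. Coordinate descent on the two sides of the RS/RSB boundary

**Lemma 6.** *Let $c_0$ be small, and let $a$ and $a\lambda$ be large, depending only on $\alpha$. On $\mathcal A$, one sweep $x\mapsto x^+=x+\Delta$ satisfies*
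$$\mathcal E(x)-\mathcal E(x^+)\ge\tfrac18\|\Delta\|^2,\qquad \operatorname{dist}(0,\partial\mathcal E(x^+))\le C\|\Delta\|.\tag{19}$$
*All iterates started in $\mathbb B$ remain in $\mathbb B_1$. Global minimizers exist and lie in the interior of $\mathbb B$.*

*Proof.* Each update minimizes a $(1-\kappa)$-strongly convex function. It therefore lowers $\mathcal E$ by at least $\frac12(2-\kappa-\|A_j\|^2)\Delta_j^2\ge\Delta_j^2/8$.

Just before the $j$th update the residual is $r^{(j)}=r^++\sum_{i\ge j}A_i\Delta_i$, and $s_j:=A_j^{\mathsf T}r^{(j)}-\Delta_j\in\partial J(x_j^+)$. Thus $s-A^{\mathsf T}r^+=(U-I)\Delta$, which proves (19).

Next, $J(x)\ge\frac\lambda2\min(|x|,a\lambda)$. If $\mathcal E(x)\le c_2a\lambda^2N$, then at most $2c_2N$ coordinates exceed $a\lambda$ in size, and the others have squared norm at most $2c_2(a\lambda)^2N$. For small $c_2$, (5) places this sublevel set inside $\mathbb B_1$.

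Put $\ell=\|r\|^2/2$, and suppose that $\|\Delta\|\ge16\lambda\sqrt N$. Since $J$ is $\lambda$-Lipschitz, (19) gives $\ell-\ell^+\ge\|\Delta\|^2/16$. For every sweep it also gives
$$\|r^+\|\le C\|A^{\mathsf T}r^+\|\le C(\|\Delta\|+\lambda\sqrt N).$$
So $\ell$ decreases geometrically, with $\|\Delta\|\le4\sqrt\ell$, until the first sweep with $\|\Delta\|<16\lambda\sqrt N$.

Up to and including that sweep, $\|x\|\le C(c_0a\lambda+1+\lambda)\sqrt N$, so the iterates lie in $\mathbb B_1$. After it,
$$\mathcal E\le C\lambda^2N+\lambda\sqrt N\|x\|\le c_2a\lambda^2N,$$
and the iterates stay in the sublevel set.

This set is nonempty and compact, so global minimizers exist. They are stationary points in $\mathbb B_1$, and Lemma 2 bounds their norm by $\sqrt{C_1M}$. ∎

### 6.1. The stable side: proof of part (a)

Cover $\mathcal K$ by finitely many of the neighbourhoods supplied by Propositions 4 and 5. Together with Lemma 2, this gives $\varepsilon,c,\pi_0,\varrho>0$ such that w.h.p. every $\varepsilon$-stationary point with $x\in\mathbb B_1$ has three properties:

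- $T\le C_1$;
- it is $(c,\pi_0)$-convex;
- at most $\pi_0N$ of its coordinates lie within $\varrho$ of a corner.

Let $S$ be this last set of coordinates. If $u,u'$ are sufficiently close to such a point, they share its pattern outside $S$. Hence
$$\langle x-x',\Phi(u)-\Phi(u')\rangle\ge\|A(x-x')\|^2-\kappa\|(x-x')_{K_2\cup S}\|^2\ge c\|x-x'\|^2.\tag{20}$$
In particular $\Phi(u)=\Phi(u')$ forces $x=x'$, then $s=s'$, and so $u=u'$. By invariance of domain, $\Phi$ is a local homeomorphism there.

We compute the degree of $\Phi$ at $0$ on the bounded open set $\Omega=\{u:x(u)\in\operatorname{int}\mathbb B_1\}$. For $\nu\in[0,1]$, put
$$\Phi_\nu(u)=(1-\nu)(u-x(u))+\nu s(u)-A^{\mathsf T}(\nu y-Ax(u)).$$
The proof that $T\le C_1$ in Lemma 2 applies unchanged to zeros of $\Phi_\nu$, so none lies on $\partial\Omega$. Pairing with $x$ shows that the only zero of $\Phi_0$ is $u=0$, near which $\Phi_0$ is the identity. The degree is therefore one.

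No $\varepsilon$-stationary point lies near $\partial\Omega$. So over the open ball of radius $\varepsilon\sqrt N$, the map $\Phi|_\Omega$ is a proper local homeomorphism, and hence a finite covering. At a generic value, each preimage has Jacobian determinant $\det H>0$. The covering thus has exactly one sheet.

There is consequently exactly one stationary point $\hat x$ in $\mathbb B_1$. By Lemma 6 it is the unique global minimizer.

If $\|\Phi(u)\|<\varepsilon\sqrt N$, lift the segment from $0$ to $\Phi(u)$ and apply (20) along it. This gives $c\|x(u)-\hat x\|\le\|\Phi(u)\|$. For the remaining points the same bound holds with a smaller $c$, since $\mathbb B_1$ has radius $O(\sqrt N)$. This proves (4) on all of $\mathbb B_1$.

Finally, weak convexity, (4) and (19) give
$$\mathcal E(x^+)-\mathcal E(\hat x)\le\operatorname{dist}(0,\partial\mathcal E(x^+))\,\|x^+-\hat x\|+\tfrac\kappa2\|x^+-\hat x\|^2\le C'\big(\mathcal E(x)-\mathcal E(x^+)\big).$$
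As in the error bound method of Luo and Tseng [16], the excess energy contracts by the factor $C'/(1+C')$ in each sweep. Also $\|x^+-\hat x\|\le C'\|\Delta\|\to0$. This proves part (a). ∎

Since a stationary point exists w.h.p., Proposition 4(ii) shows that $\Sigma\ge0$ somewhere on $\mathcal K$. Proposition 5 then provides a stable solution of (1), which completes Lemma 1.

### 6.2. The unstable side: failure of uniform geometric convergence

Let $C_0/a\le\lambda<\lambda_{\rm AT}$. Suppose that the probability of $\mathcal G'=\mathcal G(c)\cap\mathcal A$ stays bounded below along a subsequence.

Global minimizers are fixed points of CD in $\mathbb B$, so on $\mathcal G'$ the point $\hat x$ is the unique one. Summing the steps with (19) gives quadratic growth:
$$\mathcal E(x)-\mathcal E(\hat x)\ge c'\|x-\hat x\|^2\qquad(x\in\mathbb B).\tag{21}$$

Regard $\mathbf z=(y,\sqrt MA)$ as a standard Gaussian vector. For $\mathbf z,\mathbf z'\in\mathcal G'$, the difference of the two energies has gradient at most $C'\|\mathbf z-\mathbf z'\|$ on $\mathbb B$. Adding the two inequalities (21) shows that $\hat x$ and its residual $r$ are $C'$-Lipschitz on $\mathcal G'$. By Kirszbraun's theorem and projection onto a ball, extend both to $C'$-Lipschitz maps of norm at most $C'\sqrt N$.

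The vector field $\mathbf f=(r,-r\hat x^{\mathsf T}/\sqrt M)$ is then $C'$-Lipschitz, and its Jacobian has rank at most $M+N$. The second-order Stein inequality [17] gives
$$\mathbb E\big(\langle\mathbf z,\mathbf f\rangle-\operatorname{div}\mathbf f\big)^2\le\mathbb E\|\mathbf f\|^2+\mathbb E\|\nabla\mathbf f\|_F^2\le C'N.\tag{22}$$

Almost surely no stationary point with $r\ne0$ has a coordinate at a corner. This is Bulinskaya's lemma [18, Proposition 6.11], applied on each corner hyperplane to the nondegenerate Gaussian field
$$(u,r)\mapsto\big(y-Ax(u)-r,\ s(u)-A^{\mathsf T}r\big).\tag{23}$$
So (21) gives $H\succeq c'$.

For each choice of pattern and signs, $\hat x_K=H^{-1}(A_K^{\mathsf T}y-\text{const})$. Locally Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. Put $G=I-A_KH^{-1}A_K^{\mathsf T}$. Almost everywhere on $\mathcal G'$, for $i\in K$,
$$\frac{\partial r}{\partial y}=G,\qquad \frac{\partial\hat x_K}{\partial A_{\mu i}}=H^{-1}(e_ir_\mu-A_K^{\mathsf T}e_\mu\hat x_i),\qquad \frac{\partial r}{\partial A_{\mu i}}=-Ge_\mu\hat x_i-A_KH^{-1}e_ir_\mu ,$$
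and the derivatives vanish for $i\notin K$. It follows that $\operatorname{div}\mathbf f=T\operatorname{tr}G-D\operatorname{tr}H^{-1}+O(1)$, while $\langle\mathbf z,\mathbf f\rangle=MD$. By (22), on $\mathcal G'$,
$$D\,(1+M^{-1}\operatorname{tr}H^{-1})=T\,M^{-1}\operatorname{tr}G+o_{\mathbb P}(1).\tag{24}$$

By a diagonal argument, choose outcomes in $\mathcal G'$ along which the errors in (24) and Lemma 3 vanish and the types converge to some $\omega\in\mathcal K$. Using a countable cover of $\{\Sigma<0\}$ by neighbourhoods from Proposition 4(ii), we may also require $\Sigma(\omega)\ge0$.

As in (14), $\mathcal I(\omega)\le C/C_0$. Thus $m$ is close to one, and Lemma 3(b) applies. Because $H\succeq c'$, we may let $\epsilon\to0$ in the two traces, and $\vartheta$ is real and positive.

Equation (24) becomes $D/\vartheta=T\vartheta$, that is, $\theta=\vartheta$. Hence $\Psi=0$, and so $\mathcal I=0$. Therefore $\omega$ comes from a solution of (1), and Lemma 3(b) gives $gk^2\le m$. By (6), this contradicts Lemma 1. ∎

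### 6.3. The unstable side: expected number of local minima

Now $w:=\log(\theta_c/\theta^\circ)>0$, where $\theta_c$ and $g_c$ are evaluated at $m^\circ$. By (12),
$$g_c-g^\circ=2\theta_c(\cosh w-1)\le\theta_ce^w\le Cb .$$
Consider the type $\omega$ obtained from the RS type by raising $g$ to a value in $(g^\circ,g_c)$. It is convex, with $z=\theta_c$.

On $[0,\tau^\circ/2]\cup[2\tau^\circ,3\tau^\circ]$ we have $\psi_3=0$, and $1,\psi_1,\psi_2,\psi_4$ are linearly independent, uniformly for small $\lambda$ and $b$. So there is a function $\phi$ supported there, with $\|\phi\|_\infty\le C(g-g^\circ)$, such that $(1+\phi)\varphi_{T^\circ}$ is a probability density under which $\psi$ has mean $\mathsf v(\omega)$. Its relative entropy with respect to $\varphi_{T^\circ}$ is at most $C(g-g^\circ)^2$.

A stationary point with no corner coordinate and with $H\succ0$ is a strict local minimum. Apply the weighted Kac–Rice formula [18, Theorems 6.2 and 6.4] to the field (23) on each cell. Its Jacobian determinant is $\pm\det H$, so
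$$\mathbb E\mathcal N\ge\int_{x(u)\in\mathbb B}\mathbb E\big[\det H\,1_{H\succ0}\mid D,\ \Phi(u)=0\big]\,\mathsf p_u(D,0)\,dD\,du .$$

For types tending to $\omega$, Step 4 of Section 4.2 shows that conditionally $H\succeq c'$ w.h.p. By (9), the conditioned $H$ has bounded norm w.h.p. and is a bounded-rank perturbation of an unconditioned one. The conditional expectation is therefore at least $e^{M(\Lambda-o(1))}$.

In (10), restrict to $|\theta-\theta^\circ|\le1/N$ and change the law of each $R_i$ to $(1+\phi)\varphi_{T^\circ}$. By the law of large numbers,
$$\liminf M^{-1}\log\mathbb E\mathcal N\ge\Psi(\omega)-C(g-g^\circ)^2 .$$
As $g\uparrow g_c$,
$$\Psi\to\int_{\theta^\circ}^{\theta_c}\frac{(z-\theta_c)^2}{z(z-\kappa)}\,dz\ge2\theta_c(\sinh w-w).$$
Since $(\cosh w-1)^2\le Ce^w(\sinh w-w)$, the subtracted term is at most $Cb\,\theta_c(\sinh w-w)$. For large $C_0$ we conclude that
$$\liminf M^{-1}\log\mathbb E\mathcal N\ge\theta_c(\sinh w-w)>0 .$$
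This completes the proof of the theorem. ∎

## 7. Conclusion and discussion

For $a\ge a_0(\alpha)$ and $a\lambda\ge C_0(\alpha)$, the local condition (2) governs the landscape throughout a large ball. On its stable side, CD computes the global SCAD estimator to relative energy accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ sweeps, from any start in that ball. On its unstable side, no such dimension-free geometric guarantee holds.

Several questions remain open. The main one is the range $a<a_0(\alpha)$, in particular the conventional value $a=3.7$. Proposition 4 holds for every $a>2$, but Section 5 and Lemma 6 use that $a$ is large. Beyond the AT line, our count of local minima holds only in expectation, and we have not shown that two independent random starts end at different points. The behaviour exactly on the line, and models with a planted signal, are also not covered.

## Appendix A. Proof of Lemma 3

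For a deterministic sequence of patterns, the Marchenko–Pastur theorem in the form of [19] shows that $M^{-1}\operatorname{tr}(H+\zeta)^{-1}\to\chi$ for $\operatorname{Im}\zeta>0$, where
$$\chi=\frac{1-m}{\upsilon}+\frac g{\upsilon-\kappa},\qquad \upsilon=\vartheta+\zeta,\qquad \vartheta=\frac1{1+\chi}.$$
By the Sherman–Morrison formula, each diagonal entry of $I-A_K(H+\zeta)^{-1}A_K^{\mathsf T}$ tends to $\vartheta$. The normalized log-determinant tends to the real part of
$$(1-m)\log\upsilon+g\log(\upsilon-\kappa)-\log\vartheta+\vartheta-1,$$
since this expression has $\zeta$-derivative $\chi$ and the correct behaviour at infinity. We take $\zeta=i\epsilon$.

On $\{\|A\|\le C\}$, all three quantities are $O_\epsilon(1/N)$-Lipschitz functions of $\sqrt MA$. Fixed deviations therefore have probability at most $e^{-c'N^2}$, and a union bound covers all $4^N$ patterns.

*(a)* Put $W=A_K^{\mathsf T}A_K+\kappa+\epsilon$. Cauchy–Schwarz gives $\|W^{-1/2}(H+i\epsilon)W^{-1/2}\|\le1$, so $|\det(H+i\epsilon)|\le\det W$. Expand in principal minors and use $(M\theta)^{M-j}/(M-j)!\le e^{M\theta}$:
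$$\mathbb E\det W=\sum_{j\le\min(|K|,M)}\binom{|K|}j(\kappa+\epsilon)^{|K|-j}\frac{M!}{(M-j)!\,M^j}\le\frac{M!}{M^M}\,e^{M\theta}\theta^{-M}(\theta+\kappa+\epsilon)^{|K|}.$$
Hence $\Lambda\le(1-m+g)\log(\theta+\kappa)-\log\theta+\theta-1$, which implies (a).

*(b)* The equation $1/\vartheta=1+\chi$ and its imaginary part give
$$\vartheta+(1-m)\frac\vartheta\upsilon+g\frac\vartheta{\upsilon-\kappa}=1,\qquad (1-m)\Big|\frac\vartheta\upsilon\Big|^2+g\Big|\frac\vartheta{\upsilon-\kappa}\Big|^2\le1 .$$
So $\vartheta$ stays bounded as $\epsilon\to0$. It cannot tend to $0$, because $(1-m)|\vartheta/\upsilon|\le\sqrt{1-m}<1$. It cannot tend to $\kappa$ when $g>0$, and it tends to $m>\kappa$ when $g=0$. Passing to the limit in these two relations and in the log-determinant proves (b). ∎

## Appendix B. Distant local minima

**Proposition 7.** *For all $\lambda>0$ and $a>2$, w.h.p. there is a local minimum of $\mathcal E$ with $Ax=y$ and $\|x\|\le C(1+a\lambda)\sqrt N$. It is a fixed point of CD.*

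In part (a) of the theorem this point differs from $\hat x$, whose residual is nonzero by Lemma 2. So the order of the radius of $\mathbb B$ cannot be improved.

*Proof.* Work on $\mathcal A$. For $|S|<\delta_0N/2$ and $i\notin S$, there is a vector $w\in\ker A$ with $w_i=1$, $w_S=0$ and $\|w\|\le C$. In particular, the projection $P$ onto $\ker A$ has diagonal entries at least $C^{-2}$.

Let $L>0$, and take $v=A^+y+CL\,P\xi$ with $\xi$ standard Gaussian and $C$ large. By Markov's inequality, some realization has $\|v\|\le C(1+L)\sqrt N$ and at most $\delta_0N/4$ coordinates with $|v_i|\le2L$.

Let $x$ minimize $\|x-v\|^2+L^2\|x\|_0$ subject to $Ax=y$, and let $S$ be its zero set. Comparison with $v$ gives $\|v_S\|^2\le\|x-v\|^2\le L^2|S|$. This forces $|S|<\delta_0N/2$, since otherwise $\|v_S\|^2\ge2L^2|S|$.

For $i\notin S$, take $w$ as above. Optimality gives $\langle x-v,w\rangle=0$, and comparison with $x-x_iw$ gives $C^2x_i^2\ge L^2$.

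Choose $L$ to be a large multiple of $a\lambda$. Every nonzero coordinate of $x$ then lies where $J$ is locally constant, and the residual is zero. So $x$ is a local minimum and a fixed point of CD. ∎
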